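# Lower bounds for minimal interpolants and for bivariate interpolation in characteristic zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of arithmetic operations needed, over a field of characteristic zero, for the interpolation problems studied in [Jeannerod, Neiger, Schost and Villard, J. Symbolic Comput. 83, 2017]. The bounds are stated in terms of the exponent $\omega$ of matrix multiplication, for $m$ larger than an absolute constant. They hold for computing a single interpolant, even on generic inputs.

For relations between $m$ vectors of size $\sigma\ge m$, we obtain $\Omega(m^{\omega-1}\sigma)$, for every shift of sum at most $\sigma$ and every multiplication matrix with at most $m/6$ invariant factors. The known cost bound for minimal interpolation bases therefore has optimal exponents. For a bivariate polynomial of $Y$-degree less than $m$ and least $(1,w)$-weighted degree vanishing at $\sigma\ge\max(w,1)\binom m2$ points, we obtain $\Omega(m^{\omega-2}\sigma)$, for any distinct abscissas fixed in advance. In particular, finding a plane curve of least degree through $\sigma$ points requires $\Omega(\sigma^{\omega/2})$ operations, so it cannot be done in quasi-linear time unless $\omega=2$. In the bivariate case, a factor of about $m$ remains between our lower bound and the cited upper bound.

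## 1. Introduction

### 1.1. Context

This paper asks how much faster the following two problems can be solved.

*Hermite-Padé approximation.* The input consists of $m$ power series $f_1,\dots,f_m$ at precision $\sigma$. The goal is a nonzero vector of polynomials $(p_1,\dots,p_m)$ of small degree with $\sum_i p_if_i=0\bmod X^\sigma$.

*Bivariate interpolation.* The input consists of $\sigma$ points $(x_i,y_i)$. The goal is a nonzero polynomial $Q(X,Y)$, of $Y$-degree less than $m$ and small weighted degree, that vanishes at all of them.

Jeannerod et al. (2017) solve both with one deterministic algorithm. For degree weights whose sum is $O(\sigma)$, it uses $\tilde O(m^{\bar\omega-1}\sigma)$ field operations. Here $\tilde O$ hides logarithmic factors, and $\bar\omega$ is any number such that $n\times n$ matrices can be multiplied in $O(n^{\bar\omega})$ operations. We write $\omega$ for the infimum of these numbers.

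One might expect to do better, for two reasons. First, the algorithm returns a basis of $m$ solutions, while one is often enough. Second, in the bivariate problem it treats the $m\times\sigma$ matrix of powers $y_i^b$ as an arbitrary matrix, although the input and the desired output both have size $O(\sigma)$.

We show that, in characteristic zero, the first observation gives no better exponents for the general problem. The second can save at most a factor of about $m$.

### 1.2. Interpolants and their complexity

Throughout, $\mathbb K$ is a field of characteristic zero. We use the framework of Beckermann and Labahn (2000) and Jeannerod et al. (2017). Let $\mathbf J\in\mathbb K^{\sigma\times\sigma}$, and let $\mathbf E\in\mathbb K^{m\times\sigma}$ have rows $\mathbf e_1,\dots,\mathbf e_m$. An *interpolant* for $(\mathbf E,\mathbf J)$ is a vector $\mathbf p\in\mathbb K[X]^m$ such that
$$\mathbf e_1p_1(\mathbf J)+\dots+\mathbf e_mp_m(\mathbf J)=0.$$
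For a *shift* $\mathbf s\in\mathbb N^m$, with sum $|\mathbf s|$, the $\mathbf s$-degree of $\mathbf p$ is $\max_i(\deg p_i+s_i)$. An *$\mathbf s$-minimal interpolation basis* is an $\mathbf s$-reduced basis of the module of interpolants. We only need the fact that one of its rows has least $\mathbf s$-degree among all nonzero interpolants.

A *straight-line program* is a sequence of instructions. Each applies one of $+,-,\times,\div$ to inputs, constants of $\mathbb K$, or earlier results. Each output is a constant or the result of an instruction.

**Definition 1.1** (Complexity). Consider a problem with inputs in $\mathbb K^N$. Its *complexity* is the least $T$ for which there are finitely many straight-line programs of at most $T$ instructions, and a Zariski-dense set of inputs, such that on each of these inputs some program avoids division by zero and returns a correct answer.

The computation paths of an algorithm with tests form such a family of programs. So do those of a randomized algorithm that draws from finite sets and succeeds with positive probability. The algorithm may fail on non-generic inputs, and any precomputation on the fixed data is free.

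### 1.3. Main results

All constants implied by $\Omega(\cdot)$ are absolute.

> **Problem 1** (Interpolant of bounded degree).
> *Fixed:* $\mathbf J\in\mathbb K^{\sigma\times\sigma}$, and positive integers $m,d$ with $md>\sigma$.
> *Input:* $\mathbf E\in\mathbb K^{m\times\sigma}$.
> *Output:* a nonzero interpolant for $(\mathbf E,\mathbf J)$ of degree less than $d$.

Let $\nu$ be the number of nonconstant invariant factors of $\mathbf J$. For a Jordan matrix, this is the largest number of blocks sharing an eigenvalue.

**Theorem 1.2.** *If $\sigma/d\ge\max(2\nu,72)$, then Problem 1 has complexity $\Omega(\sigma(\sigma/d)^{\omega-1})$.*

**Corollary 1.3.** *Fix $\mathbf J$ and $\mathbf s$ with $\sigma\ge m\ge\max(6\nu,216)$ and $|\mathbf s|\le\sigma$. Computing a nonzero interpolant of least $\mathbf s$-degree has complexity $\Omega(m^{\omega-1}\sigma)$. So does computing an $\mathbf s$-minimal interpolation basis.*

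These statements need $\mathbf E$ to be arbitrary, so they say nothing about bivariate interpolation. Our second result treats that case.

> **Problem 2** (Bivariate interpolation).
> *Fixed:* pairwise distinct $x_1,\dots,x_\sigma\in\mathbb K$, and integers $d_0\ge\dots\ge d_{m-1}\ge1$ of sum $\sigma+t$, with $t\ge1$.
> *Input:* $y_1,\dots,y_\sigma\in\mathbb K$.
> *Output:* a nonzero $Q=\sum_{b<m}q_b(X)Y^b$ with $\deg q_b<d_b$ for all $b$ and $Q(x_i,y_i)=0$ for all $i$.

Thus $t$ is the excess of unknowns over equations.

**Theorem 1.4.** *Let $1\le h\le m$, $d=d_{h-1}$ and $\mu=\min(h,\,d,\,hd/t)$. If $\mu\ge144$, then Problem 2 has complexity $\Omega(hd\,\mu^{\omega-2})$.*

The $(1,w)$-degree of $X^aY^b$ is $a+wb$.

**Corollary 1.5.** *Let $w\in\mathbb N$, $m\ge600$ and $\sigma\ge\max(w,1)\binom m2$, and fix pairwise distinct $x_1,\dots,x_\sigma$. Among the nonzero polynomials of $Y$-degree less than $m$ that vanish at the points $(x_i,y_i)$, computing one of least $(1,w)$-degree has complexity $\Omega(m^{\omega-2}\sigma)$.*

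*For large $\sigma$, computing a curve of least total degree through these points has complexity $\Omega(\sigma^{\omega/2})$.*

We also treat two variants, for the uniform shift. The first links the two bounds above: as the number $r$ of variables goes from $1$ to $m-1$, it goes from $m^{\omega-2}\sigma$ to $m^{\omega-1}\sigma$.

**Theorem 1.6.** *Let $\Gamma\subset\mathbb N^r$ have $m\ge24$ elements, including $0$ and the $r$ unit vectors. Assume $r\sigma\ge8m^2$, and fix pairwise distinct $x_1,\dots,x_\sigma$. Given $y_1,\dots,y_\sigma\in\mathbb K^r$, computing a nonzero $Q=\sum_{\gamma\in\Gamma}q_\gamma(X)Y^\gamma$ with $\deg_XQ\le\sigma/m$ that vanishes at all $(x_i,y_i)$ has complexity $\Omega(r\,m^{\omega-2}\sigma)$.*

The second allows any modulus. For $f=X^\sigma$, it concerns algebraic approximants of a power series.

**Theorem 1.7.** *Fix a monic $f\in\mathbb K[X]$ of degree $\sigma\ge4m^2$, with $m\ge13$. Given $y\in\mathbb K[X]/(f)$, computing a nonzero $Q\in\mathbb K[X,Y]$ with $\deg_YQ<m$, $\deg_XQ\le\sigma/m$ and $Q(X,y)=0\bmod f$ has complexity $\Omega(m^{\omega-2}\sigma)$.*

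### 1.4. Overview of the proofs

Clearing denominators turns an algorithm into a solution whose entries are polynomials in the input. We have no control over which solution this is, or over the common factor of its entries. We therefore prove that every nonzero polynomial solution is expensive.

In Sections 3 and 4, each problem is reduced to a simultaneous Padé problem with independent indeterminate coefficients. In the bivariate case, we let the points approach horizontal lines, with slightly too many points on each line. The limit of the interpolant is then divisible by the equations of the lines, and the first-order terms force its cofactor to solve Padé problems.

In Section 5, we give the $\tau$-th coefficient of each series the weight $\tau^2$. In the limit, any solution breaks into kernel vectors of many dense matrices with disjoint sets of variables. Which matrices appear depends on the solution, but their number does not.

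Section 6 shows that these dense problems together are as hard as the same number of independent matrix products. This extends a theorem of Andrews (2022) to several matrices, and concludes by Schönhage's asymptotic sum inequality.

## 2. Applications and comparisons with previous work

### 2.1. General case

*Proof of Corollary 1.3.* Let $d=\lfloor2\sigma/m\rfloor+1\le3\sigma/m$. The vectors of $\mathbf s$-degree less than $d$ form a space of dimension at least $md-|\mathbf s|>\sigma$. Hence an interpolant of least $\mathbf s$-degree solves Problem 1. Since $\sigma/d\ge m/3\ge\max(2\nu,72)$, Theorem 1.2 applies. Selecting a row of a basis costs nothing in Definition 1.1. ∎

For Jordan matrices, this matches Theorem 1.5 of Jeannerod et al. (2017), up to logarithmic factors and the difference between $\bar\omega$ and $\omega$. It also matches the worst-case cost of the later algorithm for arbitrary shifts (Jeannerod et al., 2016).

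Theorem 1.2 is tight in the same sense for every admissible $d$. Indeed, for a Jordan matrix one may keep $\lfloor\sigma/d\rfloor+1$ rows of $\mathbf E$ and compute a minimal basis for them. Some condition on $\nu$ is necessary: for $\mathbf J=0$ and a generic $\mathbf E$ with $m\le\sigma$, the matrix $X\mathbf I_m$ is a minimal basis.

### 2.2. Hermite-Padé approximation and structured systems

Hermite-Padé approximation is the case of one nilpotent Jordan block, so $\nu=1$. Thus the exponents in the bound of Zhou and Labahn (2012) are optimal, even if only one approximant is wanted.

The underlying matrix is a row of $m$ Toeplitz blocks. It has displacement rank $O(m)$, with generators obtained by $O(m\sigma)$ subtractions. Its first $\sigma$ columns are generically independent, as the choice $f_i=X^{(i-1)d}$ shows, so one square system yields an approximant.

Toeplitz-like systems of size $N$ and displacement rank $\alpha$ can be solved in $\tilde O(\alpha^{\bar\omega-1}N)$ operations (Bostan et al., 2008; Khichane and Neiger, 2026). The latter authors remark that improving these exponents seems difficult, in view of the dense case $\alpha\in\Theta(N)$. In characteristic zero, Corollary 1.3 rules out an exponent of $\alpha$ below $\omega-1$ also when $\alpha$ is a small power of $N$.

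### 2.3. Bivariate interpolation and list-decoding

*Proof of Corollary 1.5.* Let $\delta$ be the least integer such that more than $\sigma$ monomials have $Y$-degree less than $m$ and $(1,w)$-degree at most $\delta$. Exactly $w\binom m2\le\sigma$ monomials have $(1,w)$-degree less than $w(m-1)$, so $\delta\ge w(m-1)$. A minimal interpolant therefore solves Problem 2 with $d_b=\delta+1-wb\ge1$. The minimality of $\delta$ gives $t\le m$.

Take $h=\lceil m/2\rceil$. The $d_b$ are in arithmetic progression, so $d=d_{h-1}$ is at least their mean, which exceeds $\sigma/m$. Thus $hd\ge\sigma/2$ and $\mu\ge(m-1)/4\ge144$. Theorem 1.4 gives the first claim.

Now let $w\ge1$, with no constraint on the $Y$-degree. Define $m$ by $w\binom m2\le\sigma<w\binom{m+1}2$. A minimal interpolant has $(1,w)$-degree less than $wm$, hence $Y$-degree less than $m$. Since $m^2>\sigma/w$, the first claim gives, for large $\sigma/w$, the bound
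$$\Omega\big(\sigma\,(\sigma/w)^{\omega/2-1}\big).\tag{1}$$
The case $w=1$ is the second claim. ∎

The problem in (1) is the interpolation step of Sudan (1997), for a Reed-Solomon code of length $\sigma$ and dimension $w+1$. It is also a special case of the interpolation step of Kötter and Vardy (2003). The proof does not use minimality, only the degree bound $\delta$ obtained by counting unknowns. No choice of evaluation points in characteristic zero, and no precomputation on the code, avoids (1).

The bounds persist when the $x_i$ are inputs. A program that solves Problem 2 on a dense set does so on a nonempty open set, so the $x_i$ can be frozen at suitable values. By contrast, Neiger et al. (2020) interpolate in quasi-linear time under a balancedness assumption, after a precomputation that depends on both coordinates of the points.

For Problem 2, the algorithms of Chowdhury et al. (2015) and Jeannerod et al. (2016) cost $\tilde O(m^{\bar\omega-1}\sigma)$ when $m\le\sigma$. Theorem 1.6 shows that the exponents in the multivariate bound of Jeannerod et al. (2017, Proposition 2.1) are optimal when $r\in\Theta(m)$. Relations of the kind in Theorem 1.7 are also used in modular composition (Neiger et al., 2026).

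### 2.4. Earlier lower bounds

Baur and Strassen (1983) showed that the determinant is as hard as matrix multiplication. Giorgi et al. (2003) reduce polynomial matrix multiplication to computing a coefficient of a determinant, and Sarkar and Storjohann (2011) reduce it to computing a Popov form. These reductions concern a uniquely defined output and an unstructured input matrix.

The closest result is that of Andrews (2022), building on Andrews and Forbes (2022). In characteristic zero, every nonzero polynomial in the ideal of $n\times n$ minors is as hard as a matrix product of size $\Omega(n)$. The case $d=1$ of Theorem 1.2, which asks for a kernel vector of a dense matrix, is a short consequence, and we do not claim it as new. Our contributions are the splitting argument of Section 5, which gives the dependence on $\sigma$, and the reductions from structured inputs. Specializing points to a line while keeping first-order information is in the spirit of the differential Horace method (Alexander and Hirschowitz, 2000).

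### 2.5. What is not covered

We prove nothing for algorithms specific to positive characteristic, or about bit complexity. The results do constrain algorithms that work over every field, such as those of Jeannerod et al. (2016, 2017).

In the bivariate case, we treat simple points only and do not close the gap of about $m$. Theorem 1.4 gives no superlinear bound when $t$ is a constant fraction of $\sigma$.

Finally, our bounds exceed the order of the input size only if $\omega>2$. It is not known whether this holds; the bound $\omega\le9/4$ has recently been announced (OpenAI, 2026).

## 3. Reductions to a generic Padé problem

### 3.1. Border complexity

For a tuple $F$ of polynomials in variables $z$, let $L(F)$ be the least number of multiplications in a division-free computation of $F$, with constants and linear combinations free. The tuples of a given length with $L(F)\le L$ have degree at most $2^L$, so they lie in a finite-dimensional space. The *border complexity* $\underline L(F)$ is the least $L$ such that $F$ lies in the Zariski closure of this set. Both notions are taken over the algebraic closure of $\mathbb K$. For a polynomial in $X,Y$ with coefficients in $\mathbb K[z]$, we apply $\underline L$ to its tuple of coefficients.

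Each of our four theorems concerns a nonzero kernel vector of a matrix $\mathbf M(z)$ whose entries are polynomials in the input $z$. We call a nonzero vector $F$ over $\mathbb K[z]$ with $\mathbf M(z)F=0$ a *polynomial solution*.

**Lemma 3.1.** *If such a problem has complexity $T$, it has a polynomial solution $F$ with $\underline L(F)\le7T$.*

*Proof.* A finite union of non-dense sets is not dense, so one of the programs is correct on a dense set. When run on indeterminates, it never divides by zero, and it returns a nonzero rational vector in the kernel of $\mathbf M(z)$.

Keeping numerators and denominators separately takes at most three multiplications per instruction. Let $a_1/b_1,\dots,a_s/b_s$ be the results of the instructions that serve as outputs, so that $s\le T$. The products $b_1\cdots b_i$ and $b_i\cdots b_s$ take at most $2s$ multiplications. Another $2s$ give all $a_i\prod_{j\ne i}b_j$. This computes $b_1\cdots b_s$ times the output vector. ∎

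It remains to bound the border complexity of every polynomial solution. Extending the field changes neither $\nu$ nor $\omega$ (Bürgisser et al., 1997, Chapter 15). From now on, $\mathbb K$ is algebraically closed.

**Lemma 3.2.**

1. *Substituting affine forms for the variables, or applying a $\mathbb K$-linear map to the tuple, does not increase $\underline L$.*
2. *If $F$ has entries in $\mathbb K[\varepsilon,z]$ and $\underline L(F|_{\varepsilon=c})\le L$ for all nonzero $c\in\mathbb K$, then $\underline L(F|_{\varepsilon=0})\le L$.*
3. *A product of $q$ entries of $F$ has border complexity at most $\underline L(F)+q$.*

*Proof.* Items 1 and 3 hold for $L(\cdot)$. They pass to the closure because the operations involved are polynomial maps on coefficients. In item 2, the set of $c$ with $\underline L(F|_{\varepsilon=c})\le L$ is closed and infinite, so it is all of $\mathbb K$. ∎

We use items 1 and 2 together, as follows. Substitute affine forms with coefficients in $\mathbb K[\varepsilon]$, in a way that is invertible over $\mathbb K(\varepsilon)$. Divide the result by the largest possible power of $\varepsilon$, and set $\varepsilon=0$. A nonzero tuple stays nonzero, and its border complexity does not increase. The same holds if each nonzero entry is divided by its own power of $\varepsilon$.

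Let $W$ be a finite-dimensional $\mathbb K$-space. Consider $\mathbb K$-linear maps $\lambda_j$ from $W$ to the space of linear forms in $z$. We call them *independent* if $\sum_j\lambda_j(g_j)=0$, with $g_j\in W$, implies that all $g_j$ are zero. We extend each $\lambda_j$ to a $\mathbb K[z]$-linear map $\mathbb K[z]\otimes W\to\mathbb K[z]$.

All our theorems follow from the next statement, whose proof is given in Section 5.

**Proposition 3.3.** *Let $n\ge12$ and $\rho,d,e\ge1$, and let $V$ be a finite-dimensional $\mathbb K$-space. Let $\lambda_{c,l}$, for $1\le c\le\rho$ and $1\le l\le n$, be independent maps on $V[X]_{<d+e-1}$. Suppose that $p_1,\dots,p_\rho\in\mathbb K[z]\otimes V[X]_{<d}$ are all nonzero and satisfy*
$$\lambda_{c,l}(X^bp_c)=0\qquad\text{for all }c,\ l\text{ and }0\le b<e.$$
*Then $\underline L(p_1,\dots,p_\rho)\ge\rho\,e\,n^\omega/1280$.*

### 3.2. An arbitrary multiplication matrix

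*Proof of Theorem 1.2.* Let $f_1,\dots,f_\nu$ be the invariant factors of $\mathbf J$, of degrees $\sigma_1,\dots,\sigma_\nu$. After a linear change of the input variables, the $i$-th row of $\mathbf E$ is a generic element $(g_{i,j})_j$ of $\prod_j\mathbb K[X]/(f_j)$. A polynomial solution $\mathbf p$ satisfies $\sum_ip_ig_{i,j}=0\bmod f_j$ for all $j$.

Let $\varphi_j(g)$ be the coefficient of $X^{\sigma_j-1}$ in $g\bmod f_j$. The pairing $\varphi_j(ug)$ is nondegenerate: for $u\ne0$ of degree less than $\sigma_j$, take $g=X^{\sigma_j-1-\deg u}$.

Put $e=\lceil d/2\rceil$ and $N=d+e-1\le3d/2$. For $0\le l<\lfloor\sigma_j/N\rfloor$ and $\mathbf q\in\mathbb K[X]^m$ of degree less than $N$, define
$$\lambda_{j,l}(\mathbf q)=\varphi_j\Big(X^{lN}\sum_iq_ig_{i,j}\Big).$$
Then $\lambda_{j,l}(X^b\mathbf p)=0$ for $b<e$.

These maps are independent. Indeed, $\sum_{j,l}\lambda_{j,l}(\mathbf q^{(j,l)})=\sum_{i,j}\varphi_j(u_{i,j}g_{i,j})$, where $u_{i,j}=\sum_lX^{lN}q_i^{(j,l)}$ has degree less than $\sigma_j$. If this linear form is zero, then all $u_{i,j}$ are zero, and so are all $\mathbf q^{(j,l)}$.

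The number of maps is
$$n=\sum_j\Big\lfloor\frac{\sigma_j}N\Big\rfloor\ge\frac{2\sigma}{3d}-\nu\ge\frac{\sigma}{6d}\ge12.$$
Proposition 3.3 with $\rho=1$ and $V=\mathbb K^m$ gives $\underline L(\mathbf p)\in\Omega(d(\sigma/d)^\omega)$. ∎

### 3.3. Several variables

For a set $C\subseteq\{1,\dots,\sigma\}$ and $i\in C$, let $u_i=\prod_{j\in C\setminus\{i\}}(x_i-x_j)^{-1}$. Reading the leading coefficient in Lagrange's formula gives
$$\sum_{i\in C}u_i\,g(x_i)=0\qquad\text{whenever }\deg g\le\#C-2.\tag{2}$$
The sets $C$ used in any one proof are disjoint, so the notation $u_i$ is unambiguous.

*Proof of Theorem 1.6.* Let $U$ be the span of the monomials $Y^\gamma$ for $\gamma\in\Gamma$. Put $r'=\min(r,\lfloor m/2\rfloor)$ and $n=m-r'\ge m/2\ge12$. Since $r\le m-1$, we have $r'\ge r/2$.

We first choose $a_1,\dots,a_n\in\mathbb K^r$ as follows. If $V\subseteq U$ is the space of polynomials vanishing at all these points, then $\Phi\mapsto\nabla\Phi(a_l)$ should be injective on $V$ for each $l$.

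For a given $l$, this is a Zariski-open condition on the points. It can be satisfied: since $U$ contains the affine polynomials, the equations $\Phi(a_l)=0$ and $\nabla\Phi(a_l)=0$ leave a space of dimension $m-r-1\le n-1$, and each further point can be chosen to lower this dimension until it is zero. Hence the $n$ conditions can be met simultaneously.

Put $d=\lfloor\sigma/m\rfloor+1$ and $e=\lfloor\sigma/n\rfloor-d$. Then
$$e\ge\frac{r'\sigma}{nm}-2\ge\frac{r\sigma}{4m^2}.$$
Choose disjoint index sets $C_1,\dots,C_n$ of size $d+e$. In a polynomial solution $Q$, substitute $y_i=a_l+\varepsilon z_i$ for $i\in C_l$, and $y_i=z_i$ for the other indices. Here each $z_i$ is a vector of $r$ variables. Dividing by a power of $\varepsilon$ gives $Q_0+\varepsilon Q_1+\cdots$, with $Q_0\ne0$ and $\underline L(Q_0)\le\underline L(Q)$.

For $i\in C_l$, the terms of order $0$ and $1$ in the vanishing condition are
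$$Q_0(x_i,a_l)=0,\qquad Q_1(x_i,a_l)+z_i\cdot\nabla_YQ_0(x_i,a_l)=0.$$
The first gives $Q_0(X,a_l)=0$ for all $l$, that is, $Q_0\in\mathbb K[z]\otimes V[X]_{<d}$. Multiply the second by $u_ix_i^b$, with $b<e$, and sum over $C_l$. By (2), the term in $Q_1$ disappears. We obtain $\lambda_l(X^bQ_0)=0$, where
$$\lambda_l(P)=\sum_{i\in C_l}u_i\,z_i\cdot\nabla_YP(x_i,a_l).$$

Suppose that $P\in V[X]_{<d+e-1}$ and $\lambda_l(P)=0$. Then $\nabla_YP(X,a_l)$ vanishes at $d+e$ points, so it is zero. By the choice of the $a_l$, this forces $P=0$. Different $\lambda_l$ involve different variables, so the maps are independent. Proposition 3.3 gives $\underline L(Q)\ge en^\omega/1280\in\Omega(rm^{\omega-2}\sigma)$. ∎

### 3.4. An arbitrary modulus

If $f$ has multiple roots, we cannot distribute points among lines. We use a single rational curve instead.

*Proof of Theorem 1.7.* Put $n=m-1$, $d=\lfloor\sigma/m\rfloor+1$ and $e=\lfloor(\sigma-1)/n\rfloor-d$. Then
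$$n(d+e)\le\sigma-1,\qquad e\ge\frac{\sigma}{nm}-2\ge\frac\sigma{2m^2}.$$
Let $\mathbb A=\mathbb K[X]/(f)$, and choose $\xi\in\mathbb K$ with $f(\xi)\ne0$. The binomial series in each local factor of $\mathbb A$ gives a unit $\theta$ with $\theta^n=X-\xi$. This element generates $\mathbb A$, so $1,\theta,\dots,\theta^{\sigma-1}$ is a basis. Let $\varphi$ be the coordinate on $\theta^{\sigma-1}$. As in Section 3.2, the pairing $\varphi(uv)$ is nondegenerate.

In a polynomial solution $Q$, substitute $y=\theta+\varepsilon z$, where $z$ is a generic element of $\mathbb A$. Normalize the result to $Q_0+\varepsilon Q_1+\cdots$ as before. The polynomial $Q_0(Y^n+\xi,Y)$ vanishes at $\theta$ and has degree at most $nd<\sigma$, so it is zero. Since $\deg_YQ_0\le n$, it follows that
$$Q_0=p(X)\,(Y^n+\xi-X),$$
where $p\ne0$ has degree less than $d$. As $p$ is the coefficient of $Y^n$ in $Q_0$, we have $\underline L(p)\le\underline L(Q)$.

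The term of order $1$ is $Q_1(X,\theta)+n\,p(X)\,\theta^{n-1}z=0$. Multiply it by $\theta^lX^b$, with $0\le l<n$ and $0\le b<e$. The first summand becomes a polynomial in $\theta$ of degree at most $n(d+e)-1\le\sigma-2$, which $\varphi$ annihilates. Hence $\lambda_l(X^bp)=0$, where
$$\lambda_l(g)=\varphi\big(\theta^l\,g(X)\,\theta^{n-1}z\big).$$

Let $g_0,\dots,g_{n-1}\in\mathbb K[X]$ have degree less than $d+e-1$. The nonzero summands of $\sum_l\theta^lg_l(\theta^n+\xi)$ have degrees in $\theta$ that are less than $\sigma$ and distinct modulo $n$. This sum is therefore nonzero unless all $g_l$ are zero. Since $\theta$ is a unit and the pairing is nondegenerate, the maps $\lambda_l$ are independent. Proposition 3.3 gives $\underline L(Q)\ge en^\omega/1280\in\Omega(m^{\omega-2}\sigma)$. ∎

## 4. Bivariate interpolation with arbitrary degree constraints

This section proves Theorem 1.4. There are two new difficulties. First, the bounds $d_b$ differ, which couples the conditions on different lines. We separate them by letting the points approach each line at its own speed. Second, the excess $t$ may let the interpolant avoid some of the Padé problems. We create $2\rho$ such problems and show that fewer than $\rho$ can be avoided.

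For $0\le j\le m$, let $S_j$ be the span of the monomials $X^aY^b$ with $b<m-j$ and $a<d_{j+b}$. Solutions lie in $S_0$, and $S_m=0$.

**Lemma 4.1.** *Let $\mathbb D$ be an integral domain containing $\mathbb K$, let $j+n\le m$, and let $a_0,\dots,a_{n-1}\in\mathbb D$ be distinct. Put $N_l=\prod_{i<l}(Y-a_i)$. Every $P\in\mathbb D\otimes S_j$ has a unique expansion*
$$P=\sum_{l<n}g_l(X)N_l(Y)+N_n(Y)R,\qquad\deg g_l<d_{j+l},\quad R\in\mathbb D\otimes S_{j+n}.$$
*If $P(X,a_l)$ vanishes at $d_{j+l}$ distinct elements of $\mathbb K$ for every $l<n$, then all $g_l$ are zero.*

*Proof.* The sequence $(d_b)$ is non-increasing. Hence dividing an element of $\mathbb D\otimes S_j$ by $Y-a$ gives a remainder of degree less than $d_j$ and a quotient in $\mathbb D\otimes S_{j+1}$. Iterating gives the expansion. If $g_0,\dots,g_{l-1}$ are zero, then $P(X,a_l)=N_l(a_l)g_l$ with $N_l(a_l)\ne0$. The last claim follows by induction. ∎

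*Proof of Theorem 1.4.* Let $Q$ be a polynomial solution.

*Step 1: parameters.* Put
$$k=\Big\lfloor\frac\mu{12}\Big\rfloor\ge12,\qquad\rho=\Big\lfloor\frac h{3k}\Big\rfloor\ge\frac h{6k},\qquad e=\Big\lfloor\frac d{4k}\Big\rfloor\ge\frac d{8k},\qquad n=2\rho k.$$
Then $n+\rho\le h$, $ne\le\rho d/2$, and $t\le hd/(12k)\le\rho d/2$. Since $d_n,\dots,d_{n+\rho-1}$ are at least $d$, we get
$$\sum_{l<n}(d_l+e)+\sum_{l\ge n+\rho}d_l\ \le\ \sigma+t+ne-\rho d\ \le\ \sigma.$$
So we can choose disjoint index sets $C_l$, of size $d_l+e$ for $0\le l<n$ and of size $d_l$ for $n+\rho\le l<m$.

*Step 2: moving the points to lines.* Let $\eta$ be a new parameter, and put $a_l=\lfloor l/k\rfloor+l\eta$ for $l<n$. These are distinct elements of $\mathbb K[\eta]$. At $\eta=0$, they merge into $2\rho$ groups of $k$. Substitute
$$y_i=\begin{cases}a_l+\varepsilon^{\,n-l}z_i&\text{if }i\in C_l\text{ and }l<n,\\ l+\varepsilon z_i&\text{if }i\in C_l\text{ and }l\ge n+\rho,\\ z_i&\text{otherwise.}\end{cases}$$
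Divide the result by the largest possible power of $\varepsilon$, and call it $\hat Q$. Lemma 4.1 over $\mathbb K[\eta,\varepsilon,z]$ gives
$$\hat Q=\sum_{l<n}g_lN_l+N_n\hat R.$$
Let $R=\hat R|_{\varepsilon=0}$. At $\varepsilon=0$, the polynomial $\hat Q$ vanishes at $(x_i,a_l)$ for $i\in C_l$ and $l<n$. By Lemma 4.1, $\hat Q|_{\varepsilon=0}=N_nR$, so $R\ne0$. Moreover $N_n(l)\ne0$ for $l\ge n+\rho$, and therefore
$$R(x_i,l)=0\qquad\text{for }i\in C_l\text{ and }l\ge n+\rho.\tag{3}$$

For each value of $\eta$ in $\mathbb K$, taking the quotient by $N_n$ is a $\mathbb K$-linear map. By Lemma 3.2, every such specialization of $R$ has border complexity at most $\underline L(Q)$.

*Step 3: first-order conditions.* We prove by induction on $l<n$ that $\varepsilon^{n-l}$ divides $g_l$. By the induction hypothesis, $\varepsilon^{n-l+1}$ divides $g_0,\dots,g_{l-1}$. For $i\in C_l$, Taylor expansion of $\hat Q(x_i,a_l+\varepsilon^{n-l}z_i)=0$ then gives
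$$N_l(a_l)\,g_l(x_i)+\varepsilon^{n-l}z_i\,N_n'(a_l)\,R(x_i,a_l)\equiv0\pmod{\varepsilon^{n-l+1}}.\tag{4}$$
Both $N_l(a_l)$ and $N_n'(a_l)$ are nonzero elements of $\mathbb K[\eta]$. Thus $\varepsilon^{n-l}$ divides $g_l(x_i)$ for all $i\in C_l$. Since $\deg g_l<d_l$, it divides $g_l$, which completes the induction.

Now multiply (4) by $u_ix_i^b$, with $b<e$, and sum over $C_l$. By (2), the term in $g_l$ disappears, and we are left with
$$\sum_{i\in C_l}u_i\,x_i^b\,R(x_i,a_l)\,z_i=0\qquad\text{for }l<n\text{ and }b<e.\tag{5}$$

*Step 4: merging the lines.* Let $\bar R\in\mathbb K[z]\otimes S_n$ be the coefficient of the lowest power of $\eta$ in $R$. It is nonzero, it satisfies (3), and $\underline L(\bar R)\le\underline L(Q)$ by Lemma 3.2.

For $0\le c<2\rho$, put $p_c=\bar R(X,c)$, which has degree less than $d_n$. Taking the coefficient of the same power of $\eta$ in (5) gives
$$\lambda_l\big(X^bp_{\lfloor l/k\rfloor}\big)=0,\qquad\text{where }\lambda_l(g)=\sum_{i\in C_l}u_i\,g(x_i)\,z_i.$$
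For $l<n$, the sets $C_l$ are disjoint and have at least $d_n+e$ elements. Hence these maps are independent on $\mathbb K[X]_{<d_n+e-1}$.

*Step 5: counting the nonzero $p_c$.* Suppose that $p_c=0$ for $\rho$ values of $c$. Apply Lemma 4.1 to $\bar R$ with $j=n$, taking as nodes these $\rho$ values followed by $n+\rho,\dots,m-1$. The nodes are distinct, and the vanishing hypothesis holds by (3). The last quotient lies in $\mathbb K[z]\otimes S_m=0$. Thus $\bar R=0$, a contradiction.

So at least $\rho$ of the $p_c$ are nonzero, and each comes with its own $k$ maps. Proposition 3.3, with $k$ in place of $n$ and $d_n$ in place of $d$, gives
$$\underline L(Q)\ \ge\ \frac{\rho\,e\,k^\omega}{1280}\ \ge\ \frac{hd\,k^{\omega-2}}{48\cdot1280}.$$
Since $k\ge\mu/24$, the theorem follows from Lemma 3.1. ∎

## 5. Splitting a Padé problem into dense blocks

We now prove Proposition 3.3. We use the following result, which is proved in Section 6.

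**Proposition 5.1.** *Let $\mathbf H_1,\dots,\mathbf H_q$ be matrices with $n\ge6$ rows and at least $n$ columns, whose entries are pairwise distinct variables among $z$. Let $F\in\mathbb K[z]$ be nonzero and vanish wherever some $\mathbf H_j$ has rank less than $n$. Then $\underline L(F)\ge q\lfloor n/3\rfloor^\omega/6$.*

Kernel vectors provide such polynomials.

**Lemma 5.2.** *Let $\mathbf H$ be a matrix with $n$ rows whose entries are distinct variables among $z$. Let $\mathbf v$ be a vector over $\mathbb K[z]$ with $\mathbf H\mathbf v=0$. Then $\mathbf v$ vanishes wherever $\mathbf H$ has rank less than $n$.*

*Proof.* Consider a point at which $\mathbf w\mathbf H=0$ for a row vector $\mathbf w$ over $\mathbb K$ with $w_l\ne0$. Differentiate the identity $\mathbf w\mathbf H\mathbf v=0$ with respect to $H_{l,j}$. This gives
$$w_lv_j+\mathbf w\mathbf H\,\frac{\partial\mathbf v}{\partial H_{l,j}}=0.$$
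At the chosen point the second term is zero, so $v_j=0$. ∎

*Proof of Proposition 3.3.* Let $L=\underline L(p_1,\dots,p_\rho)$ and $N=d+e-1$. Choose a basis of $V$, and identify a vector $(g_0,g_1,\dots)\in V[X]_{<N}$ with the scalar polynomial $\sum_jX^{jN}g_j$. This identification commutes with multiplication of $p_c$ by $X^b$ for $b<e$.

For $\tau<N\dim V$, let $\mathbf h_{c,\tau}$ be the column vector $(\lambda_{c,l}(X^\tau))_{1\le l\le n}$. By independence, all entries of all these vectors are linearly independent forms. After a linear change of coordinates, they are distinct variables. Writing $p_c=\sum_ap_{c,a}X^a$, the equations become
$$\sum_ap_{c,a}\,\mathbf h_{c,a+b}=0\qquad\text{for }0\le b<e.\tag{6}$$

Substitute $\varepsilon^{\tau^2}\mathbf h_{c,\tau}$ for $\mathbf h_{c,\tau}$, for all $c$ and $\tau$. Each nonzero $p_{c,a}$ becomes $\varepsilon^{v_{c,a}}(\bar p_{c,a}+O(\varepsilon))$, with $\bar p_{c,a}\ne0$. By Lemma 3.2, the tuple of all $\bar p_{c,a}$ has border complexity at most $L$.

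Fix $c$ and drop it from the notation. Among the indices $a$ with $p_a\ne0$, let $A_b$ be the set of those that minimize $v_a+(a+b)^2$. The terms of lowest order in (6) give
$$\sum_{a\in A_b}\bar p_a\,\mathbf h_{a+b}=0.\tag{7}$$
Any $n$ or fewer of the vectors $\mathbf h_\tau$ are linearly independent over $\mathbb K(z)$. Hence $\#A_b\ge n+1$.

Let $a\in A_b$ and $a'\in A_{b+1}$. By definition,
$$v_a+(a+b)^2\le v_{a'}+(a'+b)^2,\qquad v_{a'}+(a'+b+1)^2\le v_a+(a+b+1)^2.$$
Adding these inequalities gives $a'\le a$. Therefore, whenever $b+2<e$,
$$\max A_{b+2}\ \le\ \min A_{b+1}\ \le\ \max A_{b+1}-n\ \le\ \min A_b-n.$$
As $n>2$, the set $A_{b+2}+(b+2)$ lies strictly below $A_b+b$. Thus the sets $A_b+b$, for even $b<e$, are pairwise disjoint.

Letting $c$ vary, we obtain $q=\rho\lceil e/2\rceil$ matrices $(\mathbf h_{c,a+b})_{a\in A_b}$. They have $n$ rows, more than $n$ columns, and disjoint sets of variables. By (7), each has a kernel vector whose entries are nonzero polynomials $\bar p_{c,a}$.

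Take one entry from each kernel vector, and let $F$ be their product. Lemma 5.2 shows that Proposition 5.1 applies to $F$. With $\kappa=\lfloor n/3\rfloor$, we get
$$L+q\ \ge\ \underline L(F)\ \ge\ q\kappa^\omega/6.$$
Since $n\ge12$ and $2\le\omega\le3$, we have $\kappa^\omega\ge16$ and $\kappa^\omega\ge(n/4)^\omega\ge n^\omega/64$. Hence $L\ge q\kappa^\omega/10\ge\rho en^\omega/1280$. ∎

## 6. Polynomials that vanish on rank-deficient matrices

For $q=1$, Proposition 5.1 is due to Andrews (2022), up to constants. We follow his route: degenerate to a product of leading minors, as in Andrews and Forbes (2022), and then extract the trace of a triple product. For the degeneration we use a Borel-fixed point, a device used for border rank by Landsberg and Michałek (2017).

We need two classical results.

- *Borel's fixed point theorem* (Borel, 1991, Theorem 10.4). A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.
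- *The asymptotic sum inequality* (Schönhage, 1981). If the direct sum of $q$ copies of the $\kappa\times\kappa$ matrix multiplication tensor, with $\kappa\ge2$, has border rank at most $R$, then $q\kappa^\omega\le R$. Over an algebraically closed field, border rank may be defined by Zariski closure (Bürgisser et al., 1997, Chapters 15 and 20).

The next lemma is a form of an observation of Baur and Strassen (1983).

**Lemma 6.1.** *Split the variables of a polynomial $G$ into three groups. The part of $G$ that has degree exactly one in each group is a tensor of border rank at most $6\underline L(G)$.*

*Proof.* Taking this part is a linear map. So it suffices to bound its rank by $6L$ when $L(G)\le L$.

Let $g_i=v_iw_i$, for $i\le L$, be the products computed. Here $v_i$ and $w_i$ lie in the span of $1$, the variables, and $g_1,\dots,g_{i-1}$. Subtracting their constant terms from $v_i$ and $w_i$ does not change these spans, so we may assume that the constant terms are zero.

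Let $\ell_i$ and $\ell_i'$ be the linear parts of $v_i$ and $w_i$. The quadratic part of $g_i$ is $\ell_i\ell_i'$. Thus the quadratic parts $v_i^{(2)}$ and $w_i^{(2)}$ lie in the span of the $\ell_j\ell_j'$. The cubic part of $g_i$ is $\ell_iw_i^{(2)}+\ell_i'v_i^{(2)}$. It follows that the cubic part of $G$ equals $\sum_{j\le L}\ell_j\ell_j'\ell_j''$, for some linear forms $\ell_j''$. The trilinear part of each summand is a sum of six tensors of rank at most one. ∎

*Proof of Proposition 5.1.* Specialize the variables outside the $\mathbf H_j$ to constants, keeping $F$ nonzero, and let $L=\underline L(F)$.

Consider the polynomials of border complexity at most $L$ that vanish wherever some $\mathbf H_j$ has rank less than $n$. They form a closed cone, which defines a nonempty projective variety. This variety is stable under the substitutions $\mathbf H_j\mapsto\mathbf S_j\mathbf H_j\mathbf T_j$, with $\mathbf S_j$ lower triangular, $\mathbf T_j$ upper triangular, and both invertible. These form a connected solvable group. By Borel's theorem, the cone contains a polynomial $G\ne0$ that each such substitution multiplies by a nonzero scalar.

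Let $\Delta_{j,i}$ be the leading principal minor of order $i$ of $\mathbf H_j$. By LU decomposition, the tuples on which no $\Delta_{j,i}$ vanishes form a single orbit, that of $([\mathbf I_n\ \mathbf 0])_j$. This orbit is dense, so $G$ has no zero on it. The minors are irreducible, and the Nullstellensatz gives, after scaling,
$$G=\prod_{j\le q}\prod_{i\le n}\Delta_{j,i}^{\,\beta_{j,i}},\qquad\beta_{j,i}\in\mathbb N.$$
Moreover $\beta_{j,n}\ge1$ for every $j$. Otherwise $G$ would be nonzero when $\mathbf H_j=[\operatorname{diag}(1,\dots,1,0)\ \mathbf 0]$ and the other matrices equal $[\mathbf I_n\ \mathbf 0]$.

Let $\kappa=\lfloor n/3\rfloor$, and let $\mathbf U_j,\mathbf V_j,\mathbf W_j$ be $\kappa\times\kappa$ matrices of new variables. For the first $n$ columns of $\mathbf H_j$, substitute the block diagonal matrix with blocks $\mathbf I_{n-3\kappa}$ and
$$\begin{bmatrix}\mathbf I_\kappa&\mathbf U_j&\mathbf 0\\ \mathbf 0&\mathbf I_\kappa&\mathbf V_j\\ \mathbf W_j&\mathbf 0&\mathbf I_\kappa\end{bmatrix}.$$
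The leading minors of order at most $n-\kappa$ become $1$. Taking a Schur complement, the one of order $n-\kappa+i$ becomes the leading minor of order $i$ of $\mathbf I_\kappa+\mathbf W_j\mathbf U_j\mathbf V_j$. Hence, up to terms of degree at least $6$, the polynomial $G$ becomes
$$1+\sum_{j\le q}\sum_{a\le\kappa}\gamma_{j,a}\,(\mathbf W_j\mathbf U_j\mathbf V_j)_{a,a},\qquad\gamma_{j,a}=\sum_{i=a}^{\kappa}\beta_{j,n-\kappa+i}.$$

Each $\gamma_{j,a}$ is a positive integer, so it is nonzero in characteristic zero. Dividing row $a$ of $\mathbf W_j$ by $\gamma_{j,a}$, we obtain a polynomial of border complexity at most $L$ whose trilinear part is $\sum_j\operatorname{tr}(\mathbf W_j\mathbf U_j\mathbf V_j)$. This is the direct sum of $q$ matrix multiplication tensors. Lemma 6.1 and the asymptotic sum inequality give $q\kappa^\omega\le6L$. ∎
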